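# A Square Law for Clustered Control of Transition-Independent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the cost of computing cluster-based controls for transition-independent Markov decision processes (TI-MDPs) with separable rewards and arbitrary interactions between agents. The cost is governed by the planner's *influence* $I$, the channel capacity from its signals to the next state. We present a round-robin method that solves only single-cluster convex programs and finds a globally $\epsilon$-optimal policy in time polynomial in the model size times
$$\exp\Big(O\Big(\frac{I^2}{\epsilon^2(1-\gamma)}\Big)\Big).$$
Under the exponential time hypothesis (ETH), this exponent is optimal jointly in the influence, the accuracy and the discount factor. For fixed accuracy and discount, the method also works without enumerating states, so exponentially large state and action spaces are handled in polynomial time when the influence is bounded. Finally, we give an approximation scheme for the optimal assignment of agents to a fixed number of clusters. Its cost is polynomial in the number of agents and exponential in the squared influence, and the square is necessary under Gap-ETH.

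## 1 Introduction

A platform that sends recommendations, or a utility that posts prices, steers a population through signals. The recipients react to these signals and to each other. A central planner (CP) gains by addressing different groups differently, but it must then decide how to form the groups and how to coordinate their signals. Both decisions range over exponentially many options.

### 1.1 Transition-Independent MDPs

In the TI-MDP model of Fiscko, Kar and Sinopoli [1], each of $C$ clusters receives one of $M$ signals. The clusters move independently given the signals and the current global state. Scalable methods for related models restrict the interactions, for example through small induced width [2] or locality [3]. Sparse sampling [4] allows any interactions and avoids enumerating states. Like value iteration (VI), however, it searches all $M^C$ joint signals.

### 1.2 Cluster-Based Control Policies

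Clustered Value Iteration (CVI) [1] optimizes one cluster at a time. Methods of this type generally guarantee only local optimality [5], [6], [7]. Theorem 5 of [1] asserts that CVI is globally optimal for separable rewards, but Section 2 shows that this fails when clusters interact. For the assignment of agents to clusters, [1] proposes greedy splitting. It has no approximation guarantee, and its first step already searches all bipartitions of the $N$ agents.

Two questions therefore remain. When can single-cluster updates find a globally good policy? When can a good clustering be found efficiently?

### 1.3 Our Contributions

We answer both questions in terms of the influence $I$, a quantity known in robotics as empowerment [8]. Let $H=1/(1-\gamma)$.

- **Policies.** An $\epsilon$-optimal policy can be computed in polynomial time times $\exp(O(I^2H/\epsilon^2))$ (Theorem 2). Under ETH, the exponent is optimal up to a constant factor (Theorem 5).
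- **Large systems.** For fixed $\epsilon$ and $\gamma$, an $\epsilon$-optimal policy can be run at cost $\mathrm{poly}(C,M)e^{O(I^2)}$ per decision, whatever the number of states (Theorem 3).
- **Clusterings.** For fixed $C,M,\epsilon,\gamma$, an $\epsilon$-optimal clustering can be found in time $\mathrm{poly}(N)e^{O(\bar I^2)}$, where $\bar I$ sums the influence over agents (Theorem 4). Under Gap-ETH, the square in the last two results is necessary even with two signals (Theorem 6).

Section 2 gives the model. Section 3 treats policies, Section 4 treats clusterings, and Section 5 proves the lower bounds.

### 1.4 Comparison to Other Optimization Paradigms

The closest earlier results concern free games, which also maximize an expectation over product distributions. Aaronson, Impagliazzo and Moshkovitz [9] approximate a $k$-player free game with a table of size $n$ in time $n^{O(k^2\epsilon^{-2}\log n)}$ or $n^{\epsilon^{-O(1)}\log n}$. Related algorithms appear in [10], [11], [12], and Golowich [13] gives a tight conditional lower bound for free games. The exponents in these results depend on alphabet sizes. Ours depends only on capacity, which can stay bounded as the population grows. We also need only query access to the objective, and we determine the role of the horizon.

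Several ingredients are borrowed. Conditioning combined with the chain rule comes from correlation rounding [14], [10]. Guessing samples of an optimal solution is exhaustive sampling [15], and relative entropy potentials are standard for multiplicative weights [16]. The exponential criterion is from risk-sensitive control [17] and is used for multi-agent planning in [7]. The lower bounds use the birthday principle of [9], the row–column equality test of [18], and the reduction through simultaneous messages of [19].

## 2 Problem Statement

A state is $x=(x_1,\dots,x_C)$ in a finite set $\mathcal X$. A control is $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_C)$, where $\alpha_c\in\mathcal A_c$ and $|\mathcal A_c|\le M$.

**Definition 1.** A *separable TI-MDP* has
$$p(x'|x,\boldsymbol\alpha)=\prod_c p_c(x_c'|x,\alpha_c),\qquad r(x,\boldsymbol\alpha)=\sum_c r_c(x,\alpha_c),$$
with $r_c\ge0$ and $r\le1$. Every factor may depend arbitrarily on the whole state $x$.

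Values are normalized as $V^\Pi(x)=(1-\gamma)\mathbb E\sum_{t\ge0}\gamma^t r(x^t,\boldsymbol\alpha^t)\in[0,1]$. The corresponding Bellman operator is $\mathbf T$, and its version for a fixed policy is $\mathbf T_\Pi$. For $\epsilon\in(0,1)$, a policy is *$\epsilon$-optimal* if $V^\Pi\ge V^*-\epsilon$ at every state.

**Assumption 1.** The CP can evaluate $r_c$, and can evaluate and sample $p_c$, at unit cost. Upper bounds count these queries and arithmetic operations.

Write $D$ for relative entropy, with natural logarithms. For laws $(P_a)$ and weights $\mu$, put $P_\mu=\sum_a\mu(a)P_a$. The capacity of the family is $\mathrm{Cap}(P_a)_a=\max_\mu\sum_a\mu(a)D(P_a\|P_\mu)$. It is at most $\max_aD(P_a\|\nu)$ for every law $\nu$.

**Definition 2.** The *influence* of the CP is $\max_x\sum_c\mathrm{Cap}\big(p_c(\cdot|x,a)\big)_{a\in\mathcal A_c}$. Throughout, $I$ is a given upper bound on it.

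One may always take $I=\log|\mathcal X|$, but the influence can be far smaller. Suppose $N$ individually addressed agents make logit choices, and a signal changes each utility by at most $b/\sqrt N$. Then $I=b^2/2$ is valid for every $N$, although the CP can shift the outcome of a balanced majority vote by a constant probability.

**Example (CVI is not optimal on separable systems).** Take three binary agents in singleton clusters, with $x_1'=\alpha_1$, $x_2'=\alpha_2$, $x_3'=x_1x_2$ and $r=x_3$. Start CVI from zero values and the all-zero policy, and break ties toward the smaller signal, as in [1]. By induction, each value iterate depends only on $(x_1x_2,x_3)$. Changing one signal leaves $x_1'x_2'=0$, so the policy never changes. Its value at $(0,0,0)$ is $0$, while the optimum is $\gamma^2$.

We will use Hoeffding's lemma: for a random variable $Z\in[0,1]$,
$$\log\mathbb Ee^{\eta Z}\le\eta\,\mathbb EZ+\eta^2/8.\tag{1}$$

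## 3 Solving for a Clustered Control Policy

### 3.1 Algorithm Statement

We begin with a single Bellman backup. Fix $x$ and write $P_{c,a}=p_c(\cdot|x,a)$. We are given rewards $\rho_c(a)\ge0$ with $\sum_c\max_a\rho_c(a)\le R$, where $0<R\le1$. We also have a continuation value $U(y)\in[0,1]$. It may be random, in which case each call returns an independent sample.

A *mixed signal* $\lambda=(\lambda_1,\dots,\lambda_C)$ draws the clusters' signals independently. Its next-state law is $P_\lambda=\bigotimes_cP_{c,\lambda_c}$, and its mean reward is $\rho(\lambda)=\sum_c\rho_c(\lambda_c)$. For $\eta\in(0,1]$ and $Y\sim P_\lambda$, define
$$Q(\lambda)=\rho(\lambda)+\mathbb E\,U(Y),\qquad Q_\eta(\lambda)=\rho(\lambda)+\tfrac1\eta\log\mathbb E\,e^{\eta U(Y)}.$$
The target is $Q^*=\max_{\boldsymbol\alpha}Q(\boldsymbol\alpha)$. Set
$$\delta=\frac{\eta^2R}{8C},\qquad K=\Big\lceil\frac{4(I+2\eta R)}{\eta^2R}\Big\rceil,$$
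and let $\Lambda_c$ be the set of laws on $\mathcal A_c$ with all entries at least $\delta/|\mathcal A_c|$.

In CVI, a cluster responds to the other clusters' current signals. Here it responds to a *probe*, a hypothetical next state $y$ shared by the whole sweep. It treats the earlier clusters as having landed at $y$ and the later ones as following $\lambda$. The shared probe allows many clusters to change in a coordinated way.

**Definition 3.** Given $\lambda\in\prod_c\Lambda_c$ and $y\in\mathcal X$, let
$$g_c(u)=\mathbb E_{Y\sim P_\lambda}\,e^{\eta U(y_1,\dots,y_{c-1},u,Y_{c+1},\dots,Y_C)}\in[1,e].$$
The *probed update* of cluster $c$ minimizes, over $\mu\in\Lambda_c$, the convex function
$$F_c(\mu)=\max_{a\in\mathcal A_c}\Big\{\eta\rho_c(a)-\eta\rho_c(\mu)+\mathbb E_{u\sim P_{c,a}}\log\frac{g_c(u)P_{c,\lambda_c}(u)}{P_{c,\mu}(u)}\Big\}.$$

**Algorithm 1: Probed Sweeps**

1. For each $c$, let $\lambda^0_c$ minimize $\max_aD(P_{c,a}\|P_{c,\mu})$ over $\mu\in\Lambda_c$, to within $\delta$.
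2. For $k=0,\dots,K-1$:
   - Draw a fresh probe $y^k\sim P_{\lambda^0}$.
   - For $c=1,\dots,C$, form $F_c$ from $(\lambda^k,y^k)$ and let $\lambda_c^{k+1}$ minimize it to within $\delta$.
3. Return $\lambda^0,\dots,\lambda^K$.

Each local program can be solved with probability $1-\beta$ using $\mathrm{poly}(C,M,1/\delta,\log(1/\beta))$ operations and calls to $U$. Indeed, $P_{c,a}/P_{c,\mu}\le M/\delta$ on $\Lambda_c$. Hence $g_c$, the functions under each maximum, and their gradients are expectations of polynomially bounded quantities. (In step 1, write $D(P_{c,a}\|P_{c,\mu})=\mathbb E_{P_{c,\mu}}[t\log t]$ with $t=P_{c,a}/P_{c,\mu}$.) The projected subgradient method with Monte Carlo estimates therefore suffices.

We analyze the run in which any failed solve is replaced by a correct one. A union bound transfers the conclusions to the actual run at polylogarithmic extra cost.

### 3.2 Convergence

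**Theorem 1. Global Optimality of Probed Sweeps.** With probability at least $\exp\big(-O(1+I^2/(\eta^2R))\big)$, some iterate of Algorithm 1 satisfies $Q_\eta(\lambda^k)\ge Q^*-\eta R$. The implied constant is absolute.

The proof uses two lemmas.

**Lemma 1. Values of the Local Programs.** We have
$$\min_{\Lambda_c}F_c\le\log\mathbb E_{u\sim P_{c,\lambda_c}}g_c(u)+3\delta,\qquad \min_{\mu\in\Lambda_c}\max_aD(P_{c,a}\|P_{c,\mu})\le\mathrm{Cap}(P_{c,a})_a+2\delta.$$

*Proof.* Replace the maximum over $a$ by a maximum over laws $\sigma$ on $\mathcal A_c$. Both objectives are linear in $\sigma$, and convex and continuous in $\mu$. By the minimax theorem, it suffices to find a good $\mu$ for each $\sigma$.

Take $\mu=(1-\delta)\sigma+\delta\cdot\mathrm{unif}$. Then $P_{c,\mu}\ge e^{-2\delta}P_{c,\sigma}$, which gives the second bound. Also $\rho_c(\sigma)-\rho_c(\mu)\le\delta$, so the first objective is at most
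$$3\delta+\mathbb E_{P_{c,\sigma}}\log\big(g_cP_{c,\lambda_c}/P_{c,\sigma}\big).$$
Jensen's inequality gives the first bound. ∎

**Lemma 2. Guessing the Probes.** Let $\lambda^0$ be fixed, and for $k<K$ let $\lambda^{k+1}$ be computed from $\lambda^k$, a fresh probe and independent coins. Let $\mathcal G$ be a target set, let $\kappa>0$, and let $\Psi\ge0$ satisfy $\Psi(\lambda^0)\le K\kappa/2$. Suppose that with probes of law $P^*$,
$$\mathbb E[\Psi(\lambda^{k+1})\mid\lambda^k]\le\Psi(\lambda^k)-\kappa\quad\text{whenever }\lambda^k\notin\mathcal G.$$
Then with probes of law $\nu$, some iterate lies in $\mathcal G$ with probability at least $\frac14e^{-2KD(P^*\|\nu)}$.

*Proof.* Let $\tau$ be the hitting time of $\mathcal G$. Under $P^*$, summing the drift gives $\kappa\,\mathbb E\min(\tau,K)\le\Psi(\lambda^0)$. So the event $\tau<K$ has probability $p\ge1/2$. Let $s$ be its probability under $\nu$. Data processing gives
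$$KD(P^*\|\nu)\ge p\log\frac ps+(1-p)\log\frac{1-p}{1-s}\ge\frac12\log\frac1s-\log2.\qquad∎$$

*Proof of Theorem 1.* Let $\boldsymbol\alpha^*$ attain $Q^*$, and let $P^*=\bigotimes_cP_c^*$ be its next-state law. Condition on $\lambda^0$. By Lemma 1,
$$D(P^*\|P_{\lambda^0})\le I+3C\delta\le I+\eta^2R.$$
Define the potential
$$\Psi(\lambda)=D(P^*\|P_\lambda)+\eta\,(R-\rho(\lambda)).$$
It is nonnegative, and $\Psi(\lambda^0)\le I+2\eta R$.

Consider a sweep from $\lambda$ to $\lambda'$ with probe $y$. Put $Z_0=\mathbb E_{P_\lambda}e^{\eta U}$ and $Z_c=g_c(y_c)$. Since $P_\lambda$ is a product, $\mathbb E_{P_{c,\lambda_c}}g_c=Z_{c-1}$. Take $a=\alpha_c^*$ in $F_c(\lambda_c')$ and apply Lemma 1:
$$\eta\rho_c(\alpha_c^*)-\eta\rho_c(\lambda'_c)+\mathbb E_{P_c^*}\log g_c+D(P_c^*\|P_{c,\lambda_c'})-D(P_c^*\|P_{c,\lambda_c})\le\log Z_{c-1}+4\delta.$$
Summing over clusters gives
$$\Psi(\lambda')-\Psi(\lambda)\le\eta\rho(\lambda)-\eta\rho(\boldsymbol\alpha^*)+\sum_c\big(\log Z_{c-1}-\mathbb E_{P_c^*}\log g_c\big)+\frac{\eta^2R}2.\tag{2}$$

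Now suppose $y\sim P^*$. Since $P^*$ is also a product, $\mathbb E_{P_c^*}\log g_c=\mathbb E[\log Z_c\mid y_1,\dots,y_{c-1}]$. In expectation, the sum in (2) therefore telescopes to $\log Z_0-\mathbb E\log Z_C$. Jensen's inequality gives $\mathbb E\log Z_C\ge\eta\,\mathbb E_{P^*}U$. Hence
$$\mathbb E\,\Psi(\lambda')-\Psi(\lambda)\le\eta\,(Q_\eta(\lambda)-Q^*)+\eta^2R/2.$$

Lemma 2 applies with $\mathcal G=\{Q_\eta\ge Q^*-\eta R\}$, $\kappa=\eta^2R/2$ and $\nu=P_{\lambda^0}$. Finally,
$$K(I+\eta^2R)\le\frac{4I^2}{\eta^2R}+\frac{13I}\eta+9=O\Big(1+\frac{I^2}{\eta^2R}\Big).\qquad∎$$

The telescoping is exact, which is why the number of clusters does not enter the exponent.

**Corollary 1. Approximate Backup.** With $\mathrm{poly}(C,M,1/\epsilon,\log(1/\beta))\,e^{O(I^2/\epsilon^2)}$ operations and calls to $U$, one can find $\boldsymbol\alpha$ and $\widehat Q$ such that $Q(\boldsymbol\alpha)\ge Q^*-\epsilon$ and $|\widehat Q-Q^*|\le\epsilon$, with probability $1-\beta$.

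*Proof.* Take $R=1$ and $\eta=\epsilon/5$, and draw one control from each iterate. By (1), a successful iterate has $Q(\lambda^k)\ge Q^*-\epsilon/4$. By Markov's inequality, its control has $Q^*-Q(\boldsymbol\alpha)\le\epsilon/2$ with probability at least $1/2$. Repeat the run $e^{O(1+I^2/\epsilon^2)}\log(2/\beta)$ times, estimate every candidate to within $\epsilon/4$, and return the best one with its estimate. ∎

### 3.3 Error Analysis

Using Corollary 1 inside VI would put at least $H^2$ in the exponent. We obtain the optimal factor $H$ by iterating $Q_\eta$ itself, so that the error in (1) is paid only once.

**Theorem 2. The Square Law.** For every separable TI-MDP, a deterministic stationary $\epsilon$-optimal policy can be computed with probability $1-\beta$ in time
$$\mathrm{poly}\big(|\mathcal X|,C,M,H,1/\epsilon,\log(1/\beta)\big)\cdot\exp\big(O(I^2H/\epsilon^2)\big).$$

*Proof.* Set $\eta=\epsilon/2$, $R=1-\gamma$ and $J=\lceil H\log(4/\epsilon)\rceil$. Let $\pi$ assign a mixed signal to each state, and let $r_\pi$ be its mean reward. Define
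$$\mathbf S_\pi W(x)=(1-\gamma)r_\pi(x)+\tfrac1\eta\log\mathbb E_\pi\big[e^{\eta\gamma W(x')}\mid x\big].$$
This operator is monotone and preserves $[0,1]^{\mathcal X}$.

Start from $W_0=0$ and any $\pi_0$. At stage $j<J$ and each state $x$, run Algorithm 1 with $\rho_c=(1-\gamma)r_c(x,\cdot)$ and $U=\gamma W_j$. Use $e^{O(1+I^2H/\epsilon^2)}\log(2J|\mathcal X|/\beta)$ independent runs. Let $\pi_{j+1}(x)$ maximize $Q_\eta$ among all their iterates and $\pi_j(x)$. Put $W_{j+1}=\mathbf S_{\pi_{j+1}}W_j$.

*The final iterate is large.* By Theorem 1, with probability $1-\beta$ every stage satisfies $W_{j+1}\ge\mathbf TW_j-\eta(1-\gamma)$. Thus
$$W_J\ge V^*-\gamma^J-\eta.\tag{3}$$

*The final policy nearly attains it.* We have $W_1\ge W_0$. If $W_j\ge W_{j-1}$, then
$$W_{j+1}\ge\mathbf S_{\pi_j}W_j\ge\mathbf S_{\pi_j}W_{j-1}=W_j.$$
So the iterates increase, and $W=W_J$, $\pi=\pi_J$ satisfy $W\le\mathbf S_\pi W$. By convexity of the exponential,
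$$e^{\eta W(x)}\le\mathbb E_\pi e^{(1-\gamma)\eta r_\pi(x)+\gamma\eta W(x')}\le(1-\gamma)e^{\eta r_\pi(x)}+\gamma\,\mathbb E_\pi e^{\eta W(x')}.$$
Iterating gives $e^{\eta W(x)}\le\mathbb E_\pi e^{\eta r_\pi(x^\tau)}$, where $\tau$ is an independent time with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$. The variable $r_\pi(x^\tau)$ lies in $[0,1]$ and has mean $V^\pi(x)$. By (1), $W\le V^\pi+\eta/8$. Together with (3), this gives $V^\pi\ge V^*-\epsilon$.

*Derandomization.* Compute $V^\pi$. At each state, its one-step lookahead is affine in each cluster's mixed signal. Replace these signals one at a time by best pure signals. The resulting policy $\Pi$ has $\mathbf T_\Pi V^\pi\ge V^\pi$, and hence $V^\Pi\ge V^\pi$. ∎

In particular, for fixed $\epsilon$ and $\gamma$, every separable TI-MDP can be solved in time $\mathrm{poly}(C,M)|\mathcal X|^{O(\log|\mathcal X|)}$. The degree in $M$ does not depend on $C$.

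### 3.4 Large State Spaces

**Theorem 3. Planning Without Enumeration.** Fix $\epsilon$ and $\gamma$. There is an $\epsilon$-optimal stationary randomized policy whose control at any state can be sampled in time $\mathrm{poly}(C,M)e^{O(I^2)}$.

*Proof.* We recurse as in sparse sampling [4]. Put $\epsilon'=\epsilon/(12H^2)$ and $J=\lceil H\log(4H/\epsilon)\rceil$, and let $\widehat V_0=0$. The procedure $\widehat V_{j+1}(x)$ applies Corollary 1 at $x$ with $\rho_c=(1-\gamma)r_c(x,\cdot)$ and $U=\gamma\widehat V_j$. It uses accuracy and failure probability $\epsilon'$, and returns $\widehat Q$ clipped to $[0,1]$.

Let $V_j=\mathbb E\widehat V_j$. The target of this call is $Q^*=\mathbf TV_j(x)$, so $\|V_{j+1}-\mathbf TV_j\|_\infty\le2\epsilon'$. Therefore
$$\xi:=\|V_J-V^*\|_\infty\le\gamma^J+2H\epsilon'.$$
Let $\Pi$ play the control found by a fresh call to $\widehat V_{J+1}$. Then $\mathbf T_\Pi V_J\ge\mathbf TV_J-2\epsilon'$, so $\mathbf T_\Pi V^*\ge V^*-2\epsilon'-2\xi$. It follows that $V^\Pi\ge V^*-2H(\epsilon'+\xi)\ge V^*-\epsilon$. The cost is that of Corollary 1 raised to the constant power $J+1$. ∎

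## 4 Choosing Cluster Assignments

We now let the CP choose the clusters. The kernel factors over $N$ agents, who share a signal set $A$ of size $M$, and Assumption 1 holds for each agent. Under an assignment $z\in\{1,\dots,C\}^N$, agent $n$ moves by $p_n(\cdot|x,\alpha_{z_n})$ and contributes reward $r_n(x,\alpha_{z_n})$. Let $V_z^*$ be the optimal value over all feedback policies. Empty clusters are harmless, since splitting a cluster cannot lower the value.

**Assumption 2.** The CP knows numbers $w_n$ and $I_n$ such that $0\le r_n\le w_n$, $\sum_nw_n\le1$, and $\mathrm{Cap}(p_n(\cdot|x,a))_{a\in A}\le I_n$ for all $x$. Put $\bar I=\sum_nI_n$.

**Theorem 4. Near-Optimal Clustering.** Fix $C\ge2$, $M$, $\epsilon$ and $\gamma$. Given a state $x^0$, one can find, with probability $1-\beta$, an assignment $z$ satisfying
$$V_z^*(x^0)\ge\max_{z'}V_{z'}^*(x^0)-\epsilon$$
in time $\mathrm{poly}(N,\log(1/\beta))\,e^{O(1+\bar I^2)}$. The degree of the polynomial is absolute.

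Theorem 1 does not apply directly, because one assignment must serve all states and times, and its value involves a further optimization over policies. Two lemmas address these points.

### 4.1 Values as Expectations

**Lemma 3. Tree Representation.** There are an integer $T=T(C,M,\epsilon,\gamma)$, laws $\mathbb P_z$ on arrays $y=(y_{t,n})_{t\le T,\,n\le N}$, and a function $\Phi(y)\in[0,1]$ that does not depend on $z$, with the following properties.

1. The mean $f(z)=\mathbb E_z\Phi$ is within $\epsilon/4$ of $V_z^*(x^0)$.
2. Given the earlier rows, the entries of row $t$ are independent. Entry $n$ has law $\Gamma_{t,n}(\cdot|z_n)$, where the channel $\Gamma_{t,n}$ is determined by the earlier rows.

*Proof.* Take a tree of depth $J=\lceil H\log(8/\epsilon)\rceil$. Each internal node has $L=\lceil M^C(8H/\epsilon)^2\rceil$ outgoing edges for every label $\boldsymbol\alpha\in A^C$. Number the $T$ edges with ancestors first, and place $x^0$ at the root.

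On an edge $t$ with label $\boldsymbol\alpha$ leaving state $x$, let $y_{t,n}=(x_n',b_n)$. Here $x'_n\sim p_n(\cdot|x,\alpha_{z_n})$ and $b_n\sim\mathrm{Bernoulli}(r_n(x,\alpha_{z_n}))$, all independently. The child has state $x'$. This gives property 2.

Give each leaf the value $0$. At an internal node, average $(1-\gamma)\sum_nb_n+\gamma\cdot(\text{value of the child})$ over the $L$ edges of each label. The node's value is the largest average, clipped at $1$. Let $\Phi$ be the value of the root.

Let $V_j(x)$ be the mean value of a node of height $j$ in state $x$. Given that state, the $L$ summands for each label are independent and have standard deviation at most $1$. The largest deviation among the $M^C$ averages thus has mean at most $\sqrt{M^C/L}$. Hence $\|V_{j+1}-\mathbf TV_j\|_\infty\le\epsilon/(8H)$ for the Bellman operator of $z$. So $\|V_J-V^*_z\|_\infty\le\gamma^J+\epsilon/8\le\epsilon/4$. ∎

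Put $\theta_n=4I_n+2w_n+1/N$, and write $\Gamma_\mu=\sum_i\mu(i)\Gamma(\cdot|i)$.

**Lemma 4. Admissible Step Sizes.** Let $\Gamma=\Gamma_{t,n}$, let $\mu$ be a law on clusters, and let $g>0$. Define
$$s(i)=\mathbb E_{\Gamma(\cdot|i)}\log g-\log\mathbb E_{\Gamma_\mu}g.$$
Then $\sum_i\mu(i)e^{s(i)/\theta_n}\le1$.

*Proof.* Let $d_{\rm H}^2(P,P')=\sum_u\big(\sqrt{P(u)}-\sqrt{P'(u)}\big)^2$. Ordentlich and Polyanskiy [20, Eq. (2)] show that every finite channel satisfies
$$D(\Gamma_\sigma\|\Gamma_\mu)\le\max_{i,j}d_{\rm H}^2\big(\Gamma(\cdot|i),\Gamma(\cdot|j)\big)\,D(\sigma\|\mu).$$
Let $P,P'$ be two laws of $x_n'$, with midpoint $\bar P$. Since $d_{\rm H}^2\le D$,
$$d_{\rm H}^2(P,P')\le2D(P\|\bar P)+2D(P'\|\bar P)\le4I_n.$$
Two laws of $b_n$ have $d_{\rm H}^2\le2w_n$, and $d_{\rm H}^2$ is subadditive over products. So the maximum above is at most $\theta_n$.

Jensen's inequality now gives $\sum_i\sigma(i)s(i)\le D(\Gamma_\sigma\|\Gamma_\mu)\le\theta_nD(\sigma\|\mu)$. Substituting $\sigma\propto\mu e^{s/\theta_n}$ proves the claim. ∎

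### 4.2 Probed Clustering

The algorithm maintains a product law $\lambda=\bigotimes_n\lambda_n$ on assignments. Put $\mathbb P_\lambda=\mathbb E_{z\sim\lambda}\mathbb P_z$ and $f(\lambda)=\mathbb E_{z\sim\lambda}f(z)$. A probe is now a whole array $y$, read row by row.

The likelihood of any prefix of $y$ factors over agents, so the posterior of $z$ remains a product. Just before entry $(t,n)$, its $n$th factor is
$$\lambda_n^{(t)}(i)\propto\lambda_n(i)\prod_{t'<t}\Gamma_{t',n}(y_{t',n}|i).$$
Any prefix can therefore be completed efficiently under $\mathbb P_\lambda$. This lets us estimate by simulation
$$g_{t,n}(u)=\mathbb E_\lambda\big[e^{\eta\Phi(Y)}\,\big|\,Y\text{ agrees with }y\text{ before }(t,n),\ Y_{t,n}=u\big].$$
Let $s_{t,n}$ be the score of Lemma 4 for $\Gamma_{t,n}$, $\lambda_n^{(t)}$ and $g_{t,n}$. It is needed only on the support of $\lambda_n^{(t)}$. Set
$$\eta=\frac\epsilon8,\qquad B=T\log C\sum_n\theta_n,\qquad K=\Big\lceil\frac{4B}{\eta^2}\Big\rceil,\qquad\delta=\frac{\eta^2}{16TN}.$$

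**Algorithm 2: Probed Clustering**

1. Start from the uniform law $\lambda^0$.
2. Repeat $K$ times:
   - Draw $y\sim\mathbb P_{\lambda^0}$, and compute estimates $\widehat s_{t,n}$ within $\delta$ of the current scores.
   - For every agent, set $\lambda_n'(i)\propto\frac1T\sum_t\lambda_n^{(t)}(i)\exp\big(\widehat s_{t,n}(i)/\theta_n\big)$.
3. Return one assignment drawn from each iterate.

The term $t=1$ keeps every $\lambda_n$ positive, so the required conditional laws exist.

*Proof of Theorem 4.* Let $z^*$ maximize $f$, and define
$$\Psi(\lambda)=T\sum_n\theta_n\log\frac1{\lambda_n(z_n^*)}.$$
Then $\Psi\ge0$ and $\Psi(\lambda^0)=B$. By Lemma 4, the normalizing constant in the update of agent $n$ is at most $e^{\delta/\theta_n}$. Concavity of the logarithm gives
$$\Psi(\lambda')\le\sum_{t,n}\Big(\theta_n\log\frac1{\lambda_n^{(t)}(z_n^*)}-s_{t,n}(z_n^*)\Big)+2TN\delta.\tag{4}$$

Suppose $y\sim\mathbb P_{z^*}$. The expected change in $\log\lambda_n^{(t)}(z_n^*)$ under each Bayes update is a relative entropy, and so is nonnegative. Hence
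$$\mathbb E\sum_{t,n}\theta_n\log\frac1{\lambda_n^{(t)}(z_n^*)}\le\Psi(\lambda).\tag{5}$$
Moreover, $s_{t,n}(z_n^*)$ is the conditional mean increment of $\log\mathbb E_\lambda[e^{\eta\Phi}\mid\text{prefix}]$ at entry $(t,n)$. These increments telescope. By (1),
$$\mathbb E\sum_{t,n}s_{t,n}(z_n^*)=\eta f(z^*)-\log\mathbb E_\lambda e^{\eta\Phi}\ge\eta\,(f(z^*)-f(\lambda))-\eta^2/8.$$
Substituting in (4) shows that $\mathbb E\Psi(\lambda')\le\Psi(\lambda)-\eta^2/2$ whenever $f(\lambda)<f(z^*)-\eta$.

Next, the chain rule, the contraction bound in the proof of Lemma 4, and (5) at $\lambda^0$ give $D(\mathbb P_{z^*}\|\mathbb P_{\lambda^0})\le B$. By Lemma 2, some iterate has $f(\lambda)\ge f(z^*)-\epsilon/8$ with probability at least $\frac14e^{-2KB}$. By Markov's inequality, its sample has $f(z)\ge f(z^*)-\epsilon/4$ with probability at least $1/2$.

Repeat the algorithm $O(e^{2KB}\log(2/\beta))$ times. Estimate $f$ at each candidate to within $\epsilon/8$, and keep the best. It has $f(z)\ge f(z^*)-\epsilon/2$, so it is $\epsilon$-optimal by Lemma 3. Each run costs $\mathrm{poly}(N,T,K,1/\epsilon,\log(1/\beta))$, and $B\le T(4\bar I+3)\log C$. ∎

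## 5 Hard Examples

We use the randomized forms of two standard hypotheses. ETH states that for some $s>0$, no bounded-error algorithm decides 3SAT with $m$ clauses in time $O(2^{sm})$ [21]. Gap-ETH states the same for distinguishing satisfiable formulas from those in which every assignment violates a fixed fraction of the clauses [22], [11].

### 5.1 Tightness of the Square Law

**Theorem 5. Optimality of the Exponent.** Assume ETH. For every $q\ge1$ there is $c_q>0$ such that the following holds for all rational $\epsilon\in(0,1/200]$ and $\gamma\in[1/2,1)$. No bounded-error algorithm, given $I$ and the tables of a separable TI-MDP with discount $\gamma$, outputs an $\epsilon$-optimal policy table in time
$$O\big((|\mathcal X|M)^q\exp(c_qI^2H/\epsilon^2)\big).$$
This holds even for a number of clusters that depends only on $q$.

*Proof.* **Signals.** Fix an integer $k\ge\max\{2,12q/s\}$. Split the $m$ clauses of a formula into $k$ groups of size at most $\lceil m/k\rceil$. Agent $i$ forms its own cluster. Its signals are the satisfying assignments to the variables of group $i$, so $M\le2^{3\lceil m/k\rceil}$. (If there are none, the formula is unsatisfiable.) The formula is satisfiable exactly when some choice of signals agrees on all shared variables.

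By [23], strings of length $3m$ can be encoded efficiently as $\ell\times\ell$ sign matrices, with $\ell^2=O(m)$, so that distinct codewords differ in a fraction at least $\omega$ of their entries. Here $\omega>0$ is absolute. Set
$$h=\lfloor H\rfloor,\qquad L=\lceil(192k/\omega)^2\rceil,\qquad d=L\tbinom k2,\qquad B=\lceil3\sqrt{hd}\rceil.$$
Choose a rational $\theta>0$ with $\epsilon/\sqrt h\le\theta^2\le2\epsilon/\sqrt h$.

**Transitions.** An agent's next state is a list of messages. For each pair $i<j$, both agents encode their values of the variables they share, padded to length $3m$. Agent $i$ reports a uniformly random row with its index. Agent $j$ reports a uniformly random column with its index. Each reported sign is flipped independently with probability $(1-\theta)/2$. Every pair performs this test $L$ times independently, giving $d$ tests per step.

Let $\xi$ be the product of the two reported signs where a test's row and column cross. Its mean is $\theta^2$ if the two agents agree, and at most $\theta^2(1-2\omega)$ otherwise.

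One further uncontrolled agent, the referee, holds a clock and a counter $w$, initially $0$. It reads the tests from the first $h$ steps in order, each one step after it appears, and adds $\xi-\theta^2$ to $w$. It freezes the counter as soon as $|w|\ge B$, even within a step. The reward is $1/2+w/(3B)$. This lies in $[0,1]$ because $|w|\le B+2$ and $B\ge4$.

**Value gap.** If the formula is satisfiable, consistent signals make $w$ a martingale. So $V^*\ge1/2$ at the initial state.

Suppose it is unsatisfiable, and fix any policy. Index time by tests and write $w=Z-G$, where $Z$ is a martingale and $G$ is predictable and nondecreasing, both starting at $0$. Some pair disagrees at every step. Until the counter freezes, $G$ therefore grows by at least $2\omega L\theta^2$ per step.

The final variance of $Z$ is at most $hd$. By Kolmogorov's inequality, $|Z|<B/2$ throughout with probability at least $5/9$. On this event, either the counter never freezes and $G$ reaches $2\omega hL\theta^2$, or it freezes and $G\ge B/2$. Since $B\le4k\sqrt{hL}$,
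$$\frac{2\omega hL\theta^2}{B}\ge\frac{\omega\epsilon\sqrt L}{2k}\ge96\epsilon.$$
Also $96\epsilon\le1/2$. Hence the final counter has $\mathbb Ew=-\mathbb EG\le-48\epsilon B$, while $\mathbb Ew\le0$ at all earlier times. The counter is final from time $h+1$ onward, and $\gamma^{h+1}\ge1/8$. Therefore $V^*\le1/2-2\epsilon$ at the initial state. Evaluating an $\epsilon$-optimal policy thus decides satisfiability.

**Running time.** Relative to uniformly random messages, each reported sign contributes relative entropy at most $\theta^2$. We may therefore take $I=2d\ell\theta^2$, and then
$$I^2H/\epsilon^2\le32d^2\ell^2.$$
The right side is $O(m)$, with a constant that depends only on $k$. Choose $c_q$ so that $\exp(32c_qd^2\ell^2)\le2^{sm/4}$.

Also $\log|\mathcal X|=O(\sqrt m)$, so $(|\mathcal X|M)^q\le2^{sm/4+O(\sqrt m)}$. A bound of the same form covers writing the tables and evaluating the policy. The assumed algorithm would decide 3SAT in time $O(2^{sm})$, contradicting ETH. ∎

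### 5.2 Populations with Two Signals

The preceding examples have large signal sets. When states are not enumerated, the square is already necessary with two signals.

**Theorem 6. Optimality for Large Populations.** Assume Gap-ETH, and let $M=2$, $\gamma=1/2$ and $\epsilon=1/20$. Consider $N$ agents with at most four states each and efficiently computable kernels. No bounded-error algorithm running in time $\mathrm{poly}(N)e^{o(\bar I^2)}$ can do either of the following:

1. find an $\epsilon$-optimal assignment to two clusters;
2. sample the controls of an $\epsilon$-optimal policy for singleton clusters.

*Proof.* Combine Gap-ETH with the linear-size reductions to bounded-degree MAX-CUT [24]. They give constants $d,\omega>0$ for which the following problem has no $2^{o(n)}$-time algorithm. Given an $n$-vertex graph of degree at most $d$, with edge set $E$, and an integer $v$, decide whether its maximum cut is at least $v$ or at most $v-\omega n$.

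Create one agent per vertex, with state and signal in $\{\pm1\}$ and $\mathbb Ex'_i=\theta\alpha_i$. The statistic $S=-\sum_{ij\in E}x_i'x_j'$ has mean $\theta^2(2\,\mathrm{cut}(\boldsymbol\alpha)-|E|)$. Its variance is at most $d^2n$, since disjoint edges contribute independent terms.

Add a referee with states *start*, *read*, *accept* and *reject*. It reads the first transition and accepts if $S\ge\theta^2(2v-|E|-\omega n)$. Its last two states are absorbing. The reward is $1$ in *accept* and $0$ elsewhere, so the value is one quarter of the acceptance probability.

For large $n$, choose a rational $\theta=O(n^{-1/4})$ in $(0,1]$ with $\theta^4\ge10d^2/(\omega^2n)$. By Chebyshev's inequality, cuts of size at least $v$ are accepted with probability at least $0.9$. Cuts of size at most $v-\omega n$ are accepted with probability at most $0.1$.

On a yes-instance, an $\epsilon$-optimal solution has acceptance probability at least $0.7$. In case 1, its two clusters must then cut more than $v-\omega n$ edges. In case 2, its first control does so with probability at least $2/3$. Neither can happen on a no-instance. Since we may take $\bar I=n\theta^2=O(\sqrt n)$, either algorithm would solve the gap problem in time $2^{o(n)}$. ∎

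## 6 Conclusion

Single-cluster updates can find globally near-optimal policies under arbitrary interactions, provided each sweep shares a random probe and the search is restarted. The overhead is $\exp(O(I^2/(\epsilon^2(1-\gamma))))$, and under ETH no algorithm improves this exponent by more than a constant factor. The same principle gives near-optimal cluster assignments. With the other parameters fixed, both problems take time polynomial in $N$ whenever the relevant influence is $O(\sqrt{\log N})$.

These are worst-case results, and we have not tested the algorithms numerically. Theorems 3 and 4 are shown to be tight only in the influence. The polynomial degree in Theorem 3 grows with the horizon, and the constant in the exponent of Theorem 4 is exponential in the horizon and in the number of clusters. Reducing these dependences remains open.
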